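# How many nearest neighbour votes are needed in the tails of a distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the excess risk over the whole of $\mathbb R^d$ of classifiers that combine $m$ nearest neighbour votes. The votes may be weighted and combined linearly, with feature-dependent coefficients and bounded total absolute weight, or unweighted and combined arbitrarily. We fix the marginal distribution and take the worst case over a $C^2$ class of regression functions that cross $1/2$ transversally. In a small neighbourhood of the normal location model we find the optimal exponent of convergence for every $m$; when $d=2$ the exponents are $1/2,\ 3/5,\ 7/11,\dots$. One vote attains the rate $n^{-4/(d+4)}$ when $d\ge5$. Up to an additive constant, the number of votes necessary and sufficient for this rate is $\log_2\log n$ when $d=2$, $\log_4\log n$ when $d=3$, and the iterated logarithm $\log^*n$ when $d=4$. For multivariate $t$ marginals, with regression functions allowed to oscillate in the tails, we find the number of votes needed for the minimax rate in every dimension and for every tail index.

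## 1 Introduction

A nearest neighbour classifier assigns a new object to a class by polling the training objects that most resemble it (Fix & Hodges, 1951; Cover & Hart, 1967). A large poll suits a typical patient, say, who has many close matches on record. For an unusual patient the same poll reaches cases that are hardly comparable, and a smaller one is better. Existing theory treats classifiers that use one poll everywhere, and classifiers that adjust the poll freely. In this paper we ask how many different polls are needed.

The question arises from Cannings (2013). His Proposition 4.1 states that, in the normal location model with $d\geq5$, a single weight vector achieves over $\mathbb R^d$ the rate $n^{-4/(d+4)}$ known for compact sets. He leaves open the dimensions $2$, $3$ and $4$, and also asks about regression functions that oscillate in the tails. We show that, if the rate is to survive small smooth changes of the regression function, then the condition $d\ge5$ cannot be relaxed even with any fixed number of votes. We also determine what each further vote gains.

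### 1.1 Statistical setting

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^d\times\{1,2\}$, with $n\ge3$. Write $\bar P$ for the distribution of $X$ and $f$ for its density. Code the labels as $Z_i=1$ if $Y_i=1$ and $Z_i=-1$ otherwise, and put $g=2\eta-1$, where $\eta(x)=\mathbb P(Y=1|X=x)$. The Bayes classifier chooses class 1 when $g(x)\geq0$.

We keep $f$ fixed and let $g$ range over a class $\mathcal G$. The maximal excess risk of a classifier $\hat C$ is
$$
\mathcal E(\hat C)=\sup_{g\in\mathcal G}\int_{\mathbb R^d}|g(x)|\,\mathbb P\{\hat C(x)\ne C^{Bayes}(x)\}f(x)\,dx .
$$
Let $\|g\|_{C^2}$ be the largest supremum norm of a partial derivative of order $0$, $1$ or $2$. Given a reference function $g_0$, the class $\mathcal G$ is arbitrary subject to two assumptions.

**A. 1.** *There is $M\geq1$ such that every $g\in\mathcal G$ is twice continuously differentiable, with $\|g\|_{C^2}\le M$ and $|g|+\|\nabla g\|\ge1/M$ everywhere.*

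**A. 2.** *There is $\epsilon>0$ such that $\mathcal G$ contains every twice continuously differentiable $g:\mathbb R^d\to[-1,1]$ with $\|g-g_0\|_{C^2}\le\epsilon$.*

For both choices of $g_0$ below, every sufficiently small neighbourhood of $g_0$ is such a class.

### 1.2 Nearest Neighbour Classifiers

For $x\in\mathbb R^d$, order the data by Euclidean distance from $x$ as $(X_{(1)},Z_{(1)}),\dots,(X_{(n)},Z_{(n)})$, and put
$$
D_k(x)=\|X_{(k)}-x\|,\qquad S_k(x)=\frac1k\sum_{i=1}^kZ_{(i)}.
$$
The $k$-nearest neighbour classifier follows the sign of $S_k(x)$. A weighted classifier follows the sign of $\sum_iw_iZ_{(i)}$, where $\sum_iw_i=1$.

#### 1.2.1 Global and Local Weights

Samworth (2012) found the asymptotically optimal weights over a compact set. Gadat, Klein & Marteau (2016) took up the questions of Cannings (2013) for Lipschitz regression functions. They showed that oscillation rules out uniform rates in the absence of a tail assumption, and introduced a sliced classifier with a separate $k$ on each dyadic level set of $f$.

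The closest results to ours are those of Cannings, Berrett & Samworth (2020). Under a $\rho$th moment condition, they show that one value of $k$ gives the rate $n^{-4/(d+4)}$ if $d\ge5$ and $\rho>4d/(d-4)$. Otherwise it gives $n^{-\rho/(2\rho+d)+o(1)}$. They exhibit a bivariate example in which it cannot beat $n^{-1/2+o(1)}$, and prove that a freely varying $k(x)$ attains the minimax exponent $\min\{4/(d+4),\rho/(\rho+d)\}$. Zhao & Lai (2021) prove upper and lower bounds that separate a single $k$ from an adaptive $k$, over classes defined by margin and tail conditions.

Several procedures combine or select among values of $k$, including those of Kpotufe (2011), Balsubramani et al. (2019), Puchkin & Spokoiny (2020) and Okuno & Shimodaira (2020). We know of no earlier lower bound that depends on the number of values used, once that number exceeds one.

#### 1.2.2 Classifiers with $m$ Votes

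Fix $W\ge1$. Call $w\in\mathbb R^n$ *admissible* if $\sum_iw_i=1$ and $\sum_i|w_i|\le W$. Every non-negative weight vector is admissible.

**Definition** An *$m$-vote classifier* is a classifier of either of the following types.

- *Linear type.* There is a subspace $V\subset\mathbb R^n$ of dimension at most $m$, and $x$ is assigned to class 1 if and only if $\sum_iw_iZ_{(i)}\ge\theta$. The admissible vector $w\in V$ and the threshold $\theta$ are arbitrary measurable functions of $x,X_1,\dots,X_n$.
- *Nonlinear type.* There is a non-empty $K\subset\{1,\dots,n\}$ with $|K|\le m$, and the class assigned to $x$ is an arbitrary measurable function of $x$ and $\{(S_k(x),D_k(x))\}_{k\in K}$.

The sets $V$ and $K$ are non-random. They, and the functions in the definition, may depend on $n$, $f$ and $\mathcal G$. We write $\mathcal E_m(n)$ for the infimum of $\mathcal E(\hat C)$ over all $m$-vote classifiers.

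The linear type includes every rule that switches between, or averages, $m$ non-negative weight vectors according to location. The nonlinear type includes majorities of $m$ unweighted classifiers, and rules that select $k\in K$ by testing the votes. Arbitrary functions of weighted votes must be excluded, since one vote with $w_i\propto2^{-i}$ encodes all the ordered labels.

### 1.3 The Two Models

#### 1.3.1 Normal Location Model

Let $d\ge2$ and $\mu>0$. Take two equally likely classes $\mathcal N_d(\pm\boldsymbol\mu,I)$, where $\boldsymbol\mu=(\mu,0,\dots,0)$. Then $f$ is the mixture density and $g_0(x)=\tanh(\mu x_1)$. For this model set $\tau=1$.

#### 1.3.2 Polynomial Tail Model

Let $d\ge1$ and $\rho>0$. Take $f(x)\propto(1+\|x\|^2)^{-(d+\rho)/2}$, a rescaled multivariate $t$ density, and $g_0(x)=\frac12\sin x_1$. The marginal is Cauchy when $\rho=1$. For this model set $\tau=\rho/(\rho+d)$.

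#### 1.3.3 Discussion

All results below concern these two models, under A. 1 and A. 2. They depend on the parameter
$$
\gamma=\frac1\tau-\frac d4 .
$$
When $\gamma>0$, Theorem 3.1 shows that the best exponent with $m$ votes is $a_m$, where
$$
\frac1{a_m}=\frac1\tau+\frac1{\Gamma_m},\qquad\Gamma_m=1+\gamma+\dots+\gamma^{m-1}.\tag{1.1}
$$
The cases $m=1$ and $m\to\infty$ give the two exponents of Cannings et al. (2020).

Put $\Lambda_0(n)=n$ and $\Lambda_{j+1}(n)=\max\{1,\log\Lambda_j(n)\}$, and let $\log^*n$ be the least $j$ with $\Lambda_j(n)=1$. The table defines a rate $r_n$. Theorem 4.1 shows that this is the minimax rate among all classifiers, and that the last column gives the number of votes needed to attain it.

| Case | Normal model | Polynomial model | $r_n$ | Votes needed |
|---|---|---|---|---|
| $\gamma<0$ | $d\ge5$ | $d\ge5,\ \rho>\frac{4d}{d-4}$ | $n^{-4/(d+4)}$ | $1$ |
| $\gamma=0$ | $d=4$ | $d\ge5,\ \rho=\frac{4d}{d-4}$ | $n^{-4/(d+4)}$ | $\log^*n$ |
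| $0<\gamma<1$ | $d=2,3$ | all other $\rho>4$ | $n^{-4/(d+4)}$ | $\log\log n/\log(1/\gamma)$ |
| $\gamma=1$ | none | $\rho=4$ | $n^{-4/(d+4)}\log n$ | $\log n$ |
| $\gamma>1$ | none | $\rho<4$ | $n^{-\tau}$ | $\log\log n/\log\gamma$ |

The last column is exact up to a constant factor when $\gamma=1$, and up to an additive constant otherwise.

## 2 Excess Risk in the Tails

In this section we reduce the problem to the placement of $m$ points on a line. Positive constants $c$ and $C$ may change from line to line and depend on the model, $\epsilon$, $M$ and $W$, but not on $n$, $m$ or the classifier. We write $a\asymp b$ if $cb\le a\le Cb$, and $B_r(x)$ for the closed ball of radius $r$ about $x$.

Let $\lambda(x)=1+\|x\|$ in the normal model and $\lambda(x)=1$ in the polynomial model. In both, $\|\nabla\log f\|\le C\lambda$. Hence, for $\|y-x\|\le6/\lambda(x)$,
$$
\lambda(y)\asymp\lambda(x),\qquad f(y)\asymp f(x),\qquad|f(y)-f(x)|\le C\lambda(x)f(x)\|y-x\|.\tag{2.1}
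$$
For non-empty $K\subset\{1,\dots,n\}$ and $t>0$, define
$$
e_K(t)=\min\Big[1,\ \min_{k\in K}\max\Big\{\frac1k,\Big(\frac k{nt}\Big)^{4/d}\Big\}\Big].
$$
Changing $t$ by a bounded factor changes $e_K(t)$ by a bounded factor.

### 2.1 An upper bound

Let $\hat C_K$ follow the sign of $S_{\hat k}(x)$, where $\hat k$ is the smallest minimiser over $k\in K$ of $\max\{1/k,D_k(x)^4\}$. The idea of balancing $1/k$ against an observed distance is from Kpotufe (2011). This is a $|K|$-vote classifier of both types, so our results on $\mathcal E_m(n)$ also hold for each type separately.

**Proposition 2.1.** *For every $K$,*
$$
\mathcal E(\hat C_K)\le C\int_{\mathbb R^d}\lambda(x)^9e_K(f(x))f(x)\,dx .
$$

*Proof.* Fix $g\in\mathcal G$ and $x$. Given the distances from $x$, the $Z_{(i)}$ are independent with means $\bar g(D_i(x))$, where $\bar g(r)$ is the $f$-weighted average of $g$ over the sphere of radius $r$ about $x$. We have
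$$
|\bar g(r)-g(x)|\le C\lambda(x)^2r^2\quad\text{for all }r>0 .
$$
For $r\le1/\lambda(x)$ this follows from Taylor's theorem and (2.1), because the linear term has unweighted average zero. For larger $r$ it follows from $|g|\le1$.

Let $\hat e=\min[1,\max\{1/\hat k,D_{\hat k}(x)^4\}]$. If $\hat e<1$, the conditional bias of $S_{\hat k}(x)$ is at most $C\lambda(x)^2\hat e^{1/2}$. When $|g(x)|$ exceeds twice this bound, Hoeffding's inequality bounds the conditional probability of disagreeing with the Bayes classifier by $\exp\{-g(x)^2/(8\hat e)\}$. In all cases, therefore, that probability is at most $C\lambda(x)^8\hat e^2/g(x)^4$.

By (2.1), $\bar P(B_r(x))\ge cf(x)\{r/\lambda(x)\}^d$ for $r\le1$. Also $\bar P(B_{D_k(x)}(x))$ has the Beta$(k,n+1-k)$ distribution, whose eighth moment is at most $(8k/n)^8$. By Jensen's inequality,
$$
\mathbb E\min\{1,D_k(x)\}^8\le C\lambda(x)^8\Big(\frac k{nf(x)}\Big)^{8/d}.
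$$
It follows that $\mathbb E\hat e^2\le C\lambda(x)^8e_K(f(x))^2$, and so
$$
\mathbb P\{\hat C_K(x)\ne C^{Bayes}(x)\}\le C\min\Big\{1,\frac{s(x)^4}{g(x)^4}\Big\},\qquad s(x)^2:=\lambda(x)^8e_K(f(x)).\tag{2.2}
$$

Subdivide each unit lattice cube into equal cubes $Q$, whose side $\ell_Q$ is comparable to $1/\lambda$ on $Q$ and smaller than a suitable constant. On $Q$, the functions $f$ and $s$ are comparable to constants $f_Q$ and $s_Q$. Moreover,
$$
\operatorname{vol}\{x\in Q:|g(x)|\le t\}\le Ct\ell_Q^{d-1}\quad\text{for all }t>0 .
$$
This is trivial for $t>1/(2M)$. For smaller $t$, if the set is non-empty, A. 1 shows that some partial derivative of $g$ is bounded away from zero throughout $Q$, and we integrate in that direction first.

Now split $Q$ into the sets $\{|g|\le s_Q\}$ and $\{2^js_Q<|g|\le2^{j+1}s_Q\}$, $j\geq0$. By (2.2), $Q$ contributes at most $Cf_Qs_Q^2\ell_Q^{d-1}$ to the excess risk. Summing over $Q$ completes the proof. □

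### 2.2 From subspaces to values of $k$

A subspace of dimension $m\ge2$ can contain a continuum of weighting schemes. The next lemma replaces it by $m$ values of $k$. Each scheme is matched with a value that has no larger variance, up to a constant, and reaches no further than most of the scheme's weight.

**Lemma 2.2.** *There is $c_W>0$, depending only on $W$, with the following property. If a subspace $V\subset\mathbb R^n$ has dimension at most $m$, there is $K\subset\{1,\dots,n\}$ with $|K|\le m$ such that, for every admissible $w\in V$, some $k\in K$ satisfies*
$$
k\|w\|^2\ge c_W\qquad\text{and}\qquad\sum_{i<k}|w_i|<\frac1{16}.
$$

*Proof.* Choose $q>0$ with $2(W+1)q<1/16$, and put $c_W=q^4/256$. Let $b(w)$ be the least $j$ with $\sum_{i\le j}|w_i|\ge1/16$. By Cauchy–Schwarz, $b(w)\|w\|^2\ge1/256$.

We use the classical greedy procedure for piercing intervals. Put $k_0=0$. At stage $j\geq1$, the candidates are the admissible $w\in V$ with $k_{j-1}\|w\|^2<c_W$. If there are none, stop. Otherwise choose a candidate $w^j$ minimising $b$, and put $k_j=b(w^j)$. Then $k_j>q^{-4}k_{j-1}$, so the procedure stops, with $K=\{k_1,\dots,k_J\}$ say. If $j$ is the last stage at which a given $w$ is a candidate, then $k_j\le b(w)$ and $k_j\|w\|^2\ge c_W$, as required.

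It remains to show that $J\le m$. Consider the $J\times J$ matrix
$$
A_{jl}=\sum_{i\le k_l}w_i^j\operatorname{sgn}(w_i^l).
$$
We have $A_{jj}\ge1/16$ and $|A_{jl}|\le W$. For $l<j$,
$$
|A_{jl}|\le k_l^{1/2}\|w^j\|\le(c_Wk_l/k_{j-1})^{1/2}\le q^{2(j-l)}.
$$
In the similar matrix $(q^{l-j}A_{jl})$, the off-diagonal entries of each row have absolute sum at most $(W+1)q/(1-q)<1/16$. This matrix is strictly diagonally dominant, so $A$ is invertible. Hence $w^1,\dots,w^J$ are linearly independent. □

### 2.3 A lower bound

**Proposition 2.3.** *For every $m$-vote classifier $\hat C$ there is a non-empty $K\subset\{1,\dots,n\}$, with $|K|\le m$, for which the following holds. Let $0<\ell\le1$, and let $\mathcal Z$ be a finite set of zeros of $g_0$, at mutual distances at least $4\ell$, with $\ell\lambda(z)\le3$ for all $z\in\mathcal Z$. Then*
$$
\mathcal E(\hat C)\ge c\,\ell^{d-1}\sum_{z\in\mathcal Z}f(z)\min\{e_K(f(z)),\ell^4\}.\tag{2.3}
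$$
*For an arbitrary classifier, (2.3) holds with $e_K(t)$ replaced by $(nt)^{-4/(d+4)}$.*

*Proof.* For the linear type take $K$ from Lemma 2.2. For the nonlinear type take the set in the definition.

*Step 1: scales.* We choose a large constant $H$, and then a small constant $\kappa>0$. For $z\in\mathcal Z$ put
$$
\delta_z^2=\kappa\min\{e_K(f(z)),\ell^4\},\quad h_z=H\delta_z^{1/2},\quad k_z^-=\kappa\delta_z^{-2},\quad k_z^+=nf(z)(\delta_z^2/\kappa)^{d/4}.
$$
Then $k_z^-\ge1$, and by the definition of $e_K$,
$$
\text{every }k\in K\text{ satisfies }k\le k_z^-\text{ or }k\ge k_z^+.\tag{2.4}
$$
Take $\kappa$ so small that $4\sqrt d\,h_z\le\ell$. For $x\in B_\ell(z)$, let $U_x=B_{4\sqrt dh_z}(x)$ and let $N_x$ be the number of $X_i$ in $U_x$. By (2.1), $\mathbb EN_x\le CH^d\kappa^{d/4}k_z^+$. So, for small $\kappa$,
$$
\mathbb P(N_x\ge k_z^+)\le1/16.\tag{2.5}
$$

Fix $\epsilon_1\in(0,1/4)$ with $(2M+1)\epsilon_1\le\epsilon$, and let $g_1=(1-2\epsilon_1)g_0$. We shall use functions $g=g_1+\xi$. Each $\xi$ constructed below has $\|\xi\|_{C^2}\le C(H^{-2}+\kappa^{1/2})$, which we make at most $\epsilon_1$. Then $g\in\mathcal G$ and $|g|\le1-\epsilon_1$.

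Since $g_1$ depends only on $x_1$, we have $|g_1|\le\delta_z/2$ on the slab
$$
T_z=\{x\in B_\ell(z):|x_1-z_1|\le\delta_z/(2M)\}.
$$
Also $\bar P(T_z)\ge cf(z)\delta_z\ell^{d-1}$.

*Step 2: a prior for the linear type.* Let $\chi_z(y)=\chi((y-z)/\ell)$, where $\chi$ is smooth, takes values in $[0,1]$, equals one on the unit ball, and is supported in the open ball of radius two. Let $\phi\ge0$ be smooth and supported in $(-1,1)^d$, with $\sum_{v\in\mathbb Z^d}\phi(\cdot-v)=1$. Take independent Bernoulli variables $\omega_z$ and $\omega_{z,v}$ of mean $\pi_0=1/(32W)$, and put
$$
\Phi_z(y)=\sum_{v\in\mathbb Z^d}\omega_{z,v}\,\phi(y/h_z-v).
$$
Independently for each $z$, let $\zeta_z$ be the function $1$, $-1$ or $4\Phi_z-3$, each with probability $1/3$. With $\delta_*=\kappa^{1/2}\ell^2\ge\delta_z$, let $\xi$ be one of
$$
\xi_1=-\delta_*,\qquad\xi_2=\delta_*\Big(4\sum_z\omega_z\chi_z-3\Big),\qquad\xi_3=\sum_z\delta_z\chi_z\zeta_z,
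$$
each with probability $1/3$.

Fix $x\in T_z$ and features $X_1,\dots,X_n$ with $N_x<k_z^+$. This fixes $w$ and $\theta$. Write $\langle w,\xi\rangle=\sum_iw_i\xi(X_{(i)})$ and $\nu=\langle w,g_1\rangle-\theta$.

The centred vote $\Delta=\sum_iw_i\{Z_{(i)}-g(X_{(i)})\}$ has variance comparable to $\|w\|^2$ and fourth moment at most $C\|w\|^4$. Hölder's inequality gives $\mathbb E\Delta_+=\mathbb E\Delta_-\ge c\|w\|$. By the Paley–Zygmund inequality there is a constant $c_0>0$ such that each of the events $\{\pm\Delta>c_0\|w\|\}$ has probability at least $c_0$.

Call $\xi$ *bad* if $|\xi(x)|\ge\delta_z$ and, given the features, $\hat C(x)$ disagrees with the Bayes classifier with probability at least $c_0$. If $|\xi(x)|\ge\delta_z$ and $\xi$ is not bad, then
$$
\operatorname{sgn}(\xi(x))\,\{\nu+\langle w,\xi\rangle\}\ge c_0\|w\|.\tag{2.6}
$$
We claim that $\xi$ is bad with prior probability at least $c$. A bad $\xi$ has $|g(x)|\ge\delta_z/2$. So, by the claim, (2.5) and Fubini's theorem, the prior mean of the excess risk is at least $c\sum_z\delta_z\bar P(T_z)$. This gives (2.3).

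*Step 3: proof of the claim.* If $\xi_1$ is bad we are done. Otherwise (2.6) gives $\nu\le\delta_*$. Put $\beta=\langle w,\chi_z\rangle$, and suppose first that $\beta<1/4$. The sum
$$
\sum_{z'\ne z}\omega_{z'}\sum_i|w_i|\chi_{z'}(X_{(i)})
$$
has mean at most $\pi_0W=1/32$. With probability at least $\pi_0/2$, it is at most $1/16$ and $\omega_z=1$. In that event $\xi_2(x)=\delta_*$, whereas $\nu+\langle w,\xi_2\rangle\le\delta_*(1+5/4-3)<0$. Thus $\xi_2$ is bad, and the claim holds.

Now suppose that $\beta\ge1/4$. Condition on all $\zeta_{z'}$ with $z'\ne z$, and put $\nu'=\nu+\sum_{z'\ne z}\delta_{z'}\langle w,\chi_{z'}\zeta_{z'}\rangle$. If either of the choices $\zeta_z=\pm1$ makes $\xi_3$ bad, then $\xi_3$ is bad with conditional probability at least $1/3$. Otherwise (2.6) gives $\delta_z\beta\pm\nu'\ge c_0\|w\|$, whence
$$
\nu'\le\delta_z\beta,\qquad\|w\|\le W\delta_z/c_0 .
$$
The $k$ supplied by Lemma 2.2 therefore exceeds $k_z^-$, provided that $\kappa<c_Wc_0^2/W^2$. By (2.4), $k\ge k_z^+>N_x$. So the points in $U_x$ carry total absolute weight less than $1/16$.

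At most $2^d$ of the functions $\phi(\cdot/h_z-v)$ are non-zero at $x$, and these vanish outside $U_x$. By independence and Markov's inequality, with probability at least $\pi_0^{2^d}/2$,
$$
\Phi_z(x)=1\qquad\text{and}\qquad\sum_{i:X_{(i)}\notin U_x}|w_i|\Phi_z(X_{(i)})\le\frac1{16}.
$$
Then $\langle w,\chi_z\Phi_z\rangle<1/8\le\beta/2$. If also $\zeta_z=4\Phi_z-3$, we have $\xi_3(x)=\delta_z$, but
$$
\nu+\langle w,\xi_3\rangle=\nu'+\delta_z\{4\langle w,\chi_z\Phi_z\rangle-3\beta\}<0 .
$$
Hence $\xi_3$ is bad with conditional probability at least $\pi_0^{2^d}/6$. The claim follows.

*Step 4: the nonlinear type.* We use Assouad's method, as in Audibert & Tsybakov (2007), with perturbations that cancel within every large vote.

For each $z$, choose at least $c(\ell/h_z)^{d-1}$ points $v$ in $B_{\ell/2}(z)\cap\{x_1=z_1\}$, at mutual distances greater than $6h_z$. For each $v$ take a smooth $\phi_v$, supported in $B_{3h_z}(v)$ and equal to one on $B_{h_z}(v)$, such that
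$$
\int\phi_vf=0
$$
and the derivatives of order $j\le2$ are bounded by $Ch_z^{-j}$. To construct it, subtract from $\chi((\cdot-v)/h_z)$ a multiple of a fixed non-negative bump, rescaled to lie in the annulus $2h_z<\|y-v\|<3h_z$. The multiple is bounded by (2.1).

Let $\xi=\sum_z\sum_v\sigma_v\delta_z\phi_v$, with independent uniform signs $\sigma_v$. For $x\in T_z\cap B_{h_z}(v)$ we have $\sigma_vg(x)\ge\delta_z/2$. Fix such an $x$, and all signs other than $\sigma_v$.

Let $I\subset U_x$ be the ball centred at $x$ with $n\bar P(I)=\min\{32k_z^-,n\bar P(U_x)\}$. Form *censored data* by replacing each $X_i\in U_x\setminus I$ by a symbol $*$, keeping its label. We compare the laws of one censored observation under $\sigma_v=\pm1$.

They agree outside $U_x$, and $I$ contributes at most $C\delta_z^2\bar P(I)$ to their chi-squared divergence. Each of the atoms $(*,\pm1)$ has probability at least $c\bar P(U_x\setminus I)$, and its two probabilities differ by
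$$
\delta_z\Big|\int_{U_x\setminus I}\phi_vf\Big|=\delta_z\Big|\int_I\phi_vf\Big|\le C\delta_z\min\{\bar P(I),\bar P(U_x\setminus I)\}.
$$
So the whole chi-squared divergence is at most $C\delta_z^2\bar P(I)$. The Kullback–Leibler divergence between the censored samples is then at most $C\delta_z^2k_z^-=C\kappa$. For small $\kappa$, Pinsker's inequality bounds their total variation distance by $1/4$.

If $I=U_x$, nothing has been censored. Otherwise consider the event that $I$ contains at least $k_z^-$ points and $N_x<k_z^+$. By Chebyshev's inequality and (2.5), it has probability at least $7/8$. On this event (2.4) shows that, for each $k\in K$, the $k$th neighbour lies in $I$ or outside $U_x$. Hence $S_k(x)$ and $D_k(x)$, and so $\hat C(x)$, can be computed from the censored data.

In either case the two probabilities of disagreeing with the Bayes classifier sum to at least $1-1/4-2/8=1/2$. Each set $T_z\cap B_{h_z}(v)$ therefore contributes at least $cf(z)\delta_z^2h_z^{d-1}$ to the mean excess risk. Summing over $v$ and $z$ gives (2.3).

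*Step 5: arbitrary classifiers.* Repeat Step 4 with $\delta_z^2=\kappa\min\{(nf(z))^{-4/(d+4)},\ell^4\}$ and $I=U_x$. Nothing is censored, and the Kullback–Leibler divergence is at most
$$
Cn\delta_z^2\bar P(U_x)\le CH^dnf(z)\delta_z^{(d+4)/2}\le CH^d\kappa^{(d+4)/4}.
$$
For small $\kappa$ the same conclusion follows. □

### 2.4 A one-dimensional problem

Define
$$
\Psi_K(v)=e^{-v}e_K(e^{-v/\tau}),\qquad v\ge0.
$$
Put $p=0$ in the polynomial model and $p=(d+7)/2$ in the normal model.

**Theorem 2.4.** *(i) For every $K$,*
$$
\mathcal E(\hat C_K)\le C\int_0^\infty(1+v)^p\Psi_K(v)\,dv.\tag{2.7}
$$
*(ii) For every $m$-vote classifier $\hat C$ there is $K$, with $|K|\le m$, such that*
$$
\mathcal E(\hat C)\ge c\int_0^\infty\Psi_K(v)\,dv\tag{2.8}
$$
*in the polynomial model, and*
$$
\mathcal E(\hat C)\ge c\,v^{(d-3)/2}\min\{\Psi_K(v),v^{-2}e^{-v}\}\quad\text{for all }v\ge1\tag{2.9}
$$
*in the normal model. In both models,*
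$$
\mathcal E(\hat C)\ge c(1+v)^{-p}\Psi_K(v)\quad\text{for all }v\ge0.\tag{2.10}
$$
*(iii) Every classifier satisfies $\mathcal E(\hat C)\ge cr_n$.*

*Proof.* The function $\Psi_K$ varies by a bounded factor on each unit interval. In the polynomial model, the substitution $v=\rho\log\|x\|$ for $\|x\|\ge1$ therefore shows that $\int e_K(f)f\asymp\int_0^\infty\Psi_K$. In the normal model $f(x)\asymp e^{-v}$, where $2v$ is the squared distance from $x$ to the nearer of $\pm\boldsymbol\mu$. Part (i) follows from Proposition 2.1 in polar coordinates.

For (2.8), apply Proposition 2.3 with $\ell=1$, and let $\mathcal Z$ increase to $2\pi\mathbb Z^d$. The sum in (2.3) becomes comparable to $\int e_K(f)f$.

For (2.9), take $\ell=v^{-1/2}$ and a maximal $4\ell$-separated subset of $\{z:z_1=0,\ \|z\|^2=2v\}$. It has at least $cv^{d-2}$ points, and at each of them $f(z)\asymp e^{-v}$ and $\ell\lambda(z)\le3$.

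Inequality (2.10) follows from these two bounds, the first sentence of the proof and $\Psi_K(v)\le e^{-v}$.

For (iii), use the last assertion of Proposition 2.3 with the same sets $\mathcal Z$. In the normal model take $v=1$. In the polynomial model we obtain a constant multiple of
$$
n^{-4/(d+4)}\int_0^{\tau\log n}\exp\Big\{\frac{4(\gamma-1)v}{d+4}\Big\}\,dv+n^{-\tau},
$$
which is of order $r_n$. □

**Remarks**

- In the polynomial model, $\mathcal E_m(n)\asymp\min_{|K|\le m}\int_0^\infty\Psi_K$, uniformly in $m$ and $n$. Thus neither an $m$-dimensional space of admissible weights nor nonlinear processing of $m$ unweighted votes improves on the best $\hat C_K$ by more than a constant factor.
- In (2.7) we may specify $K$ by arbitrary positive real numbers. Values outside $[1,n]$ do not reduce $\Psi_K$ and can be replaced by $1$. Rounding the others costs a constant factor.

## 3 Rates of Convergence

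Write $N=\log n$ and $y=\log k$. For any $R$, put $s=R-v$ and $Q=N-R/\tau$. The definition of $\Psi_K$ becomes
$$
\log\{e^R\Psi_K(v)\}=\min\Big[s,\ \min_{y\in\log K}\max\Big\{s-y,\ \frac4d(y-Q-\gamma s)\Big\}\Big].\tag{3.1}
$$
For $R=R_0:=4N/(d+4)$ we have $Q=(1-\gamma)R_0$. With $\mathcal U=\{R_0-\log k:k\in K\}$, this gives
$$
\log\{e^{R_0}\Psi_K(v)\}=\min\Big[R_0-v,\ \min_{u\in\mathcal U}\max\Big\{u-v,\ \frac4d(\gamma v-u)\Big\}\Big].\tag{3.2}
$$

**Theorem 3.1.** *Assume A. 1 and A. 2 in either model, and suppose that $\gamma>0$. Then, for all $m\ge1$ and $n\ge3$,*
$$
c\,n^{-a_m}(\log n)^{-p}\le\mathcal E_m(n)\le C\,m\,n^{-a_m}(\log n)^p,
$$
*where $a_m$ is given by (1.1). In particular, for fixed $m$ the exact order in the polynomial model is $n^{-a_m}$.*

*Proof.* By (2.10), the lower bound follows if $\max_{0\le v\le N}\Psi_K(v)\ge n^{-a_m}$ whenever $|K|\le m$. Suppose that this fails. Then the maximum is at most $e^{-R}$ for some $R\in(a_mN,\tau N)$. By (3.1), for every $s\in(0,R]$ there is $y\in\log K$ with
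$$
s\le y\le Q+\gamma s .
$$
Start from $y_0=0$. If $y_j<R$, letting $s$ decrease to $y_j$ shows that $\log K$ has a smallest element $y_{j+1}$ above $y_j$, and that $y_{j+1}\le Q+\gamma y_j$. After at most $m$ steps we must reach an element that is at least $R$. Hence $R\le Q\Gamma_m$. This rearranges to $R\le a_mN$, a contradiction.

For the upper bound take $R=a_mN$ and $y_j=Q\Gamma_j$ for $1\le j\le m$, so that $y_m=R$. For $s\in[y_{j-1},y_j]$, (3.1) gives
$$
e^R\Psi_K(v)\le e^{s-y_j}+e^{-4\gamma(s-y_{j-1})/d}.
$$
For $s\le0$ it gives $e^R\Psi_K(v)\le e^s$. Each of these $m+1$ ranges contributes at most $CN^pe^{-R}$ to (2.7). □

**Example** The first few exponents are as follows.

| Model | $a_1$ | $a_2$ | $a_3$ | Limit |
|---|---|---|---|---|
| Normal, $d=2$ | $1/2$ | $3/5$ | $7/11$ | $2/3$ |
| Normal, $d=3$ | $1/2$ | $5/9$ | $21/37$ | $4/7$ |
| Cauchy marginal, $d=1$ | $1/3$ | $11/26$ | $93/202$ | $1/2$ |

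When $\gamma=0$ one vote already has the optimal exponent, but not the optimal rate. Up to powers, each further vote replaces the loss by its logarithm.

**Theorem 3.2.** *Assume A. 1 and A. 2 in either model, and suppose that $\gamma=0$. Put $b=(p+2)/\tau$. Then, for all $m\ge1$ and $n\ge3$,*
$$
c\,\Lambda_m(n)^{1/5}\le n^{4/(d+4)}\mathcal E_m(n)\le C\,\Lambda_m(n)^b .
$$

*Proof.* Here $4/d=\tau\le1$, so the maximum in (3.2) is $\max\{u-v,-\tau u\}$.

For the upper bound, put
$$
v_0=0,\qquad v_1=4b\{\Lambda_m(n)+\log(4b)\},\qquad v_{j+1}=e^{v_j/(2b)}\quad(j\ge1),
$$
and let $\mathcal U$ consist of $u_j=b\log v_j$ for $1\le j\le m$. The numbers $t_j=v_j/(4b)$ satisfy $t_{j+1}\ge e^{t_j}\ge2t_j$ for $j\geq1$. Hence $t_j\ge\Lambda_{m+1-j}(n)$, and $v_m\ge4bN\ge2R_0$.

Use $u_j$ on $[v_{j-1},v_j]$. The contribution of this interval to $e^{R_0}\int(1+v)^p\Psi_K$ is at most
$$
\int_{v_{j-1}}^{v_j}(1+v)^p\big(e^{u_j-v}+v_j^{-p-2}\big)\,dv .
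$$
For $j=1$ this is at most $Cv_1^b$. For $j\ge2$ we have $u_j=v_{j-1}/2$, so it is at most $C(e^{-v_{j-1}/4}+1/v_j)$, and these terms have a bounded sum. The range $v\ge2R_0$ contributes at most $C$, because $\Psi_K(v)\le e^{-v}$. The upper bound follows from (2.7).

For the lower bound, take an $m$-vote classifier $\hat C$ and its set $K$ from Theorem 2.4. Put $D=C_1e^{R_0}\mathcal E(\hat C)$, where $C_1$ is a large constant. By Theorem 2.4(iii) we can ensure that $D\ge2$. We may suppose that $n$ is large and $D\le N$, since otherwise the bound is immediate.

By (2.10), $e^{R_0}\Psi_K(0)\le D$. Since $D<e^{R_0}$, (3.2) shows that $\mathcal U$ has an element not exceeding $\log D$.

Next, for $D^4\le v\le R_0/4$ there is $v'\in[v,2v]$ with
$$
e^{R_0}\Psi_K(v')\le Dv^{-1/2}\le v^{-1/4}.
$$
In the polynomial model this follows by restricting the integral in (2.8) to $[v,2v]$. In the normal model $d=4$, and it follows from (2.9) with $v'=v$, because $v^{-3/2}e^{R_0-v}>N\ge D$. By (3.2), $\mathcal U$ therefore meets the interval $[\frac14\log v,2v]$.

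Now take $v_1=D^5$ and $v_{j+1}=e^{9v_j}$. The intervals $[\frac14\log v_j,2v_j]$ are disjoint and lie above $\log D$. Since $|\mathcal U|\le m$, we must have $v_m>R_0/4$. The numbers $t_j=(d+13)v_j$ satisfy $t_{j+1}\le e^{t_j}$ and $t_m>N$. Hence $(d+13)D^5=t_1\ge\Lambda_m(n)$. □

## 4 The Number of Votes

**Theorem 4.1.** *Assume A. 1 and A. 2 in either model. The infimum of $\mathcal E(\hat C)$ over all classifiers is of order $r_n$. For a sequence of positive integers $m_n$, the relation $\mathcal E_{m_n}(n)=O(r_n)$ holds*

1. *always, when $\gamma<0$;*
2. *if and only if $m_n\ge\log^*n-O(1)$, when $\gamma=0$;*
3. *if and only if $m_n\ge\log\log n/|\log\gamma|-O(1)$, when $\gamma>0$ and $\gamma\ne1$;*
4. *if and only if $\liminf m_n/\log n>0$, when $\gamma=1$.*

*Proof.* The first assertion follows from Theorem 2.4(iii) and the sufficiency statements. Write $m=m_n$. In this proof, constants may also depend on the bounds implicit in the $O(\cdot)$ hypotheses.

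*The case $\gamma<0$.* Take $\mathcal U=\{0\}$. By (3.2), $e^{R_0}\Psi_K(v)\le e^{-v}+e^{4\gamma v/d}$, and (2.7) applies.

*The case $\gamma=0$.* This follows from Theorem 3.2, because $\Lambda_{m_n}(n)$ is bounded exactly when $\log^*n-m_n$ is bounded above.

*The case $0<\gamma<1$.* For sufficiency, choose a large constant $b$ and then a large constant $v_1$. For $j\geq1$ define
$$
v_{j+1}=\frac{v_j-b(2j+1)}\gamma,\qquad u_j=\gamma v_j+bj .
$$
Since $\sum_j(2j+1)\gamma^j<\infty$, for large $v_1$ the sequence $v_j$ is increasing and
$$
\tfrac12v_1\gamma^{1-j}\le v_j\le v_1\gamma^{1-j}.
$$
Also $u_{j+1}=v_j-bj$. Take $\mathcal U=\{u_1,\dots,u_m\}$.

Using $u_1$ in (3.2), the interval $[0,v_1]$ makes a bounded contribution to $e^{R_0}\int(1+v)^p\Psi_K$. Using $u_j$, for $2\le j\le m$, the interval $[v_{j-1},v_j]$ contributes at most
$$
(1+v_j)^{p+1}\big(e^{-b(j-1)}+e^{-4bj/d}\big).
$$
This is summable if $b$ is large enough in terms of $p$, $d$ and $\gamma$. The hypothesis on $m$ allows us to choose $v_1$, independently of $n$, so that $v_m\ge2R_0$. The remaining range then also makes a bounded contribution.

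For necessity, suppose that $m$-vote classifiers attain $\mathcal E(\hat C)=O(e^{-R_0})$. By (2.10) and (3.2), there is a constant $C_2\ge1$ such that, for large $n$ and every $v\in[0,R_0/2]$, the set $\mathcal U$ meets
$$
I(v)=\big[\gamma v-C_2\log(2+v),\ v+C_2\log(2+v)\big].
$$
Take $v_1=1$ and $v_{j+1}=(v_j+bj)/\gamma$, with $b\geq1$. Then $v_j\le Cb\gamma^{-j}$, where $C$ does not depend on $b$. For a large enough constant $b$,
$$
C_2\log(2+v_j)+C_2\log(2+v_{j+1})<bj\quad\text{for all }j\ge1,
$$
so the intervals $I(v_j)$ are disjoint. At least $\log N/\log(1/\gamma)-O(1)$ of the $v_j$ lie below $R_0/2$. This number is a lower bound for $m$.

*The case $\gamma>1$.* Only the polynomial model occurs. By (1.1), $\tau-a_m=\tau^2/(\tau+\Gamma_m)\ge c\gamma^{-m}$. Theorem 3.1 gives
$$
\mathcal E_m(n)/r_n\ge c\exp(cN\gamma^{-m}),
$$
which proves necessity.

For sufficiency, use (3.1) with $R=\tau N$, so that $Q=0$. Let $s_j=\gamma s_{j-1}-2j$ and $y_j=s_j+j$, for $1\le j\le m$. If $s_0$ is a large constant, then $s_j$ is increasing and $s_j\ge s_0\gamma^j/2$. By the hypothesis on $m$ we can arrange that $s_m\ge R$.

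The range $s\le s_0$ contributes at most $e^{s_0}$ to $e^R\int\Psi_K$. For $s\in[s_{j-1},s_j]$,
$$
e^R\Psi_K(v)\le e^{-j}e^{s-s_j}+e^{-4j/d}e^{-4\gamma(s-s_{j-1})/d}.
$$
The integrals of these bounds have a bounded sum, and (2.7) applies.

*The case $\gamma=1$.* Again only the polynomial model occurs, and $r_n=Ne^{-R_0}$. The choice $\mathcal U=\{jR_0/m:1\le j\le m\}$ in (3.2) gives
$$
e^{R_0}\int_0^\infty\Psi_K(v)\,dv\le R_0e^{4R_0/m}+1,
$$
which proves sufficiency. Conversely, if $|\mathcal U|\le m$, at least half of $[0,R_0]$ lies at distance at least $R_0/\{4(m+1)\}$ from $\mathcal U\cup\{R_0\}$. By (3.2),
$$
e^{R_0}\int_0^\infty\Psi_K(v)\,dv\ge\tfrac12R_0\,e^{cR_0/(m+1)}.
$$
Necessity follows from (2.8). □

**Remarks**

- In the normal model $\gamma=1-d/4$. The numbers of votes for $d=2$, $3$ and $4$ are therefore $\log_2\log n$, $\log_4\log n$ and $\log^*n$, up to additive constants.
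- A geometric grid of values of $k$ has order $\log n$ elements. In our models so many are needed only when $\rho=4$.
- Recursions like that in Theorem 3.1, and a $\log\log n$ threshold, are familiar from batched bandit problems (Perchet et al., 2016). A $\log^*n$ threshold occurs for the number of adaptive rounds in Agarwal et al. (2017). Those results limit sequential access to the data, whereas here the whole sample is available at once.

## 5 Discussion

We have measured how far the use of a single weight vector can be extended into the tails. Uniformly over a neighbourhood of the normal location model, one admissible vector attains the rate $n^{-4/(d+4)}$ exactly when $d\ge5$, the range of Proposition 4.1 of Cannings (2013). In dimensions $2$, $3$ and $4$ no fixed number of votes, of either type, attains it. On the line, Proposition 2.2 of that paper shows that heavy tails are harmless if $\eta$ stays away from $1/2$. When $\eta$ may oscillate, Theorem 4.1 shows that an unbounded number of votes is needed for every tail index $\rho$.

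Our lower bounds concern the worst case over a neighbourhood, however small. They make no assertion about the exactly symmetric normal model taken alone, where the bias on the decision boundary cancels.

Some questions remain.

- Do the same thresholds hold for the linear type without the bound on $\sum_i|w_i|$?
- What are the exact logarithmic factors in Theorem 3.1 for the normal model, and the exact power in Theorem 3.2?
- How many votes are needed to attain the best leading constant, as well as the best rate?
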